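# A Stopping Test with One Evaluation for Constrained Global Optimization with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filled function method has no reliable way to tell that its current local minimizer is global. We study this question within a given ball, for black-box problems with $n$ variables, $m$ constraints and known bounds on all directional derivatives. The judge may question an untrusted solver. For normalized analytic data whose radius of analyticity is a fixed fraction of the radius of the ball, we give a randomized test that evaluates the data at a single point, to $\mathrm{polylog}((n+m)/\epsilon)$ bits, and runs in time polynomial in $n$, $m$ and $\log(1/\epsilon)$. With probability at least $3/4$, it accepts a global minimizer if the solver is honest. With the same probability, whatever the solver says, it rejects if some point of the ball improves the objective by $\epsilon$ and satisfies all constraints with slack $\epsilon$. For the same class and $\epsilon=2^{-n}$, finding an $\epsilon$-minimizer, or judging without a solver, takes $2^{\Omega(n)}$ evaluations. For general derivative bounds, one evaluation suffices for every fixed $\epsilon$ if the class is quasi-analytic. Otherwise exponentially many are needed for some $\epsilon$. The honest solver may need exponential time.

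**Key Words.** Global minimizer, Constrained global optimization, Stopping criterion, Filled function method, Interactive proof, Quasi-analytic class.

**Mathematics Subject Classification:** 90C26, 90C60, 68Q15, 26E10

## 1. Introduction

The filled function method of Ge [2] alternates between local minimization and an attempt to escape to a lower point. Wang, Shang and Zhang [1] adapt it to the problem

$$\min\{f(x): x\in\mathbb R^n,\ g_i(x)\le 0,\ i=1,\dots,m\}.\tag{P}$$

Their algorithm stops once a fixed list of starting points has failed. They report that judging the current point usually took longer than finding it, and they leave open a global optimality criterion on which stopping could rest.

There are two obstacles. First, global optimality is coNP-hard already for quadratic programs [3], so a short written certificate is not to be expected. Second, for the usual black-box classes local information is insufficient [4], and certified methods have to cover the search region with evaluations. See [5] for Lipschitz objectives and [6] for constrained problems with Lipschitz gradients.

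We show that both obstacles can be overcome for analytic data if the judge may put questions to the solver, without trusting its answers. We make the following assumptions.

- A feasible point $x^*$, its value $f(x^*)$ and a radius $R$ are given. On the closed Euclidean unit ball $B\subset\mathbb R^n$, $n\ge2$, put
$$h_0(x)=f(x^*+Rx)-f(x^*),\qquad h_i(x)=g_i(x^*+Rx),\qquad H=\max_{0\le i\le m}h_i .$$
Each $h_i$ may be normalized by a positive factor.
- For a known positive sequence $M=(M_k)_{k\ge0}$, every $h_i$ belongs to
$$\mathcal C_n(M)=\{h\in C^\infty(B): |D^kh(x)[u,\dots,u]|\le M_k\ \text{ for all } x,u\in B,\ k\ge0\}.$$
- The data are accessible only through evaluations. An *evaluation with $b$ bits* at $x\in B$ returns $h_0(x),\dots,h_m(x)$, each with an arbitrary error of at most $2^{-b}$.

The *analytic class* with parameter $\varrho\ge1$ is given by $M_k=k!\,\varrho^k$. After normalization, all data that are real-analytic near the ball belong to such a class.

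We call $M$ *quasi-analytic* if zero is the only member of $\mathcal C_1(M)$ whose derivatives of all orders vanish at $0$. By the Denjoy–Carleman theorem [7, Theorem 1.3.8] and an affine change of variable, this is equivalent to $\sum_k 1/\inf_{j\ge k}M_j^{1/j}=\infty$.

If $x^*$ is a global minimizer, then $H\ge0$. This suggests the following definition. An *$\epsilon$-test* is a randomized procedure, the judge, that makes evaluations, exchanges messages with a solver of unlimited power, and has two properties:

- (T1) If $H\ge0$ on $B$, some solver makes the judge accept with probability at least $3/4$.
- (T2) If $\min_BH\le-\epsilon$, no solver makes the judge accept with probability greater than $1/4$.

A test is *unassisted* if it exchanges no messages.

**Theorem 1.1.** *Let $0<\epsilon\le1/16$. In (i)–(iii), consider the analytic class with a fixed $\varrho$.*

*(i) There is an $\epsilon$-test that makes one evaluation, with $(\log((n+m)/\epsilon))^{O(1)}$ bits, and runs in time $(n+m+\log(1/\epsilon))^{O(1)}$.*

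*(ii) Let $m=0$ and $\epsilon=2^{-n}$. Every unassisted $\epsilon$-test needs $2^{\Omega(n)}$ evaluations, even if they are exact. So does every algorithm that minimizes $h_0$ over $B$ to within $\epsilon$ with probability $3/4$.*

*(iii) Let $m=0$ and $n\ge5\varrho^2$. Every $\epsilon$-test with one evaluation needs more than $\frac1{12}e^{\varrho}\ln(1/\epsilon)\log_2(n/5\varrho^2)$ bits.*

*(iv) Let $M$ be arbitrary. If $M$ is quasi-analytic, then for each fixed $\epsilon$ there is an $\epsilon$-test with one evaluation, $(\log(n+m))^{O(1)}$ bits and time $(n+m)^{O(1)}$. If not, there is an $\epsilon>0$ for which every $\epsilon$-test needs $2^{\Omega(n)}$ evaluations, already for $m=0$.*

Thus, with assistance, judging is exponentially cheaper than finding. For fixed $m$ and $\epsilon$ and large $n$, the judge reads far fewer bits from the black box than one gradient contains. Part (iv) also shows that bounds on finitely many derivatives, as assumed in [1], can never support an efficient test.

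The closest earlier work comes from two areas. In information-based complexity, Vybíral [8] and Hinrichs, Novak, Ullrich and Woźniakowski [9] obtain quasi-polynomial evaluation bounds for approximation and integration under analytic-type bounds. The paper [9] also proves an exponential lower bound for integration under Gevrey-type bounds.

In complexity theory, the sum-check protocol [10] and its descendants [11, 12] verify exponentially long computations on explicit inputs. They fail for general black boxes [13], but work when an exact low-degree extension of the black box is available [14]. Bitan et al. [15] give a sum-check protocol for approximate sums of low-degree polynomials. Our Lemma 3.1 combines that idea with the gate-by-gate reduction of [12], and we do not claim it as new.

Our black box is not a polynomial, and it can be read only approximately. Moreover, a direct use of Lemma 3.1 lets a lie shrink exponentially in $n$. The main new step restores the size of the lie. We round the Taylor data, so that the remaining lie concerns a short integer, and then verify the rounding itself by a second, much shorter dialogue.

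Section 2 constructs an auxiliary function whose sum over a grid detects a better point. Section 3 gives the test, its analysis and the lower bounds. Section 4 concludes.

## 2. An auxiliary function and its properties

An $\epsilon$-test is also an $\epsilon'$-test for every $\epsilon'\ge\epsilon$. In constructing tests we therefore assume that $\epsilon\le1$ is a power of two. Put

$$e_d=\max\{\varphi(1):\varphi\in\mathcal C_1(M),\ \varphi^{(k)}(0)=0\text{ for }0\le k\le d\}.$$

The maximum exists because $\mathcal C_1(M)$ is compact in $C^\infty[-1,1]$. Rational numbers $\omega_0,\dots,\omega_d$, with $d\ge2$, form an *$\epsilon$-formula* if

$$\Big|\varphi(1)-\sum_{k=0}^d\omega_k\frac{\varphi^{(k)}(0)}{k!}\Big|\le\frac\epsilon8\qquad\text{for all }\varphi\in\mathcal C_1(M).\tag{2.1}$$

The first theorem collects classical facts. Part (a) goes back to Carleman [16], and we prove it by Smolyak's separation argument. The change of variable in (b) follows Barvinok [17, Section 2.2].

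**Theorem 2.1.** *(a) If $M$ is quasi-analytic, an $\epsilon$-formula exists for every $\epsilon$.*

*(b) The analytic class has an $\epsilon$-formula with $d=O(e^{4\varrho}(\varrho+\log(1/\epsilon)))$, computable in time polynomial in this bound.*

*(c) In the analytic class, $e_d\ge\tanh^{d+1}(\varrho/2)$.*

**Proof.** (a) If the decreasing sequence $e_d$ had a positive limit, a subsequence of extremal functions would converge to a nonzero member of $\mathcal C_1(M)$ that is flat at $0$. Hence we can choose $d\ge2$ with $e_d<\epsilon/8$.

The vectors $(\varphi(0),\dots,\varphi^{(d)}(0)/d!,\varphi(1))$ form a compact, convex, symmetric set that does not contain $(0,\dots,0,\epsilon/8)$. Separate this point strictly from the set. The last coefficient of the separating functional is positive, because the set contains $0$. Dividing by it and using symmetry gives (2.1) with strict inequality. The weights can therefore be made rational.

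(b) We may round $\varrho$ up to an integer. By its Taylor series, $\varphi$ extends holomorphically to the $1/\varrho$-neighborhood of $[0,1]$, and $|\varphi|\le2$ within distance $1/(2\varrho)$ of $[0,1]$. Put

$$a=\frac1{4\varrho},\qquad \vartheta=1-e^{-1/a},\qquad \psi(w)=-a\log(1-\vartheta w),\qquad \beta=\frac{1-e^{-1-1/a}}{\vartheta}.$$

Then $\psi(0)=0$, $\psi(1)=1$ and $\beta-1\ge e^{-4\varrho}/2$. For $|w|\le\beta$ we have $-a\ln2\le\operatorname{Re}\psi\le1+a$ and $|\operatorname{Im}\psi|\le a\pi/2$. So $\psi(w)$ is within $2a$ of $[0,1]$.

By Cauchy's estimate, the degree-$d$ Taylor polynomial of $\varphi\circ\psi$, evaluated at $1$, differs from $\varphi(1)$ by at most $2\beta^{-d}/(\beta-1)$. This is at most $\epsilon/16$ for a $d$ of the stated order. The value of that polynomial is $\sum_k\omega_k\varphi^{(k)}(0)/k!$, where $\omega_k\in[0,1]$ is the sum of the coefficients of $w^0,\dots,w^d$ in $\psi^k$. It suffices to compute these weights to within $\epsilon/(16(d+1)\varrho^d)$.

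(c) Since $|\tanh|\le1$ in the strip $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimate shows that $\tanh^{d+1}(\varrho t/2)$ belongs to the class. ■

Fix an $\epsilon$-formula. Its *size* is an integer $s\ge d$ such that $2^s$ bounds $1/\epsilon$, the numbers $M_0,\dots,M_{d+1}$, and the absolute values of the numerators and denominators of the weights. Put $\bar s=s+\log_2(n+m)$. Call a positive number *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}(\bar s)}$. All unspecified polynomials below are absolute.

Write $h_i^{[k]}(x)=D^kh_i(0)[x,\dots,x]/k!$ and define forms of degree $d$ on $\mathbb R^{n+1}$ by

$$p_i(z)=\sum_{k=0}^d\omega_kz_0^{d-k}h_i^{[k]}(z_1,\dots,z_n).$$

Applying (2.1) to $t\mapsto h_i(tx)$ gives

$$|p_i(1,x)-h_i(x)|\le\epsilon/8\qquad(x\in B).\tag{2.2}$$

We next describe $p_i$ by a table with short indices. Let $\mathrm{eq}(y,a)=\prod_j(y_ja_j+(1-y_j)(1-a_j))$ and $\nu=\lceil\log_2(n+1)\rceil$. For $y\in\mathbb R^\nu$, let $\xi(y)\in\mathbb R^{n+1}$ have coordinates $\mathrm{eq}(y,\mathrm{bin}(j))$, $0\le j\le n$, where $\mathrm{bin}(j)$ is the binary expansion of $j$. Put $N_2=d(\nu+1)$. For $a=(y^1,t_1,\dots,y^d,t_d)\in\mathbb R^{N_2}$, define

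$$\zeta(a)=\sum_{j=1}^dt_j\xi(y^j),\qquad u_i(a)=p_i(\zeta(a)),\qquad W(a,z)=\prod_{j=1}^d(2t_j-1)\langle\xi(y^j),z\rangle .$$

Both $u_i$ and $W(\cdot,z)$ have degree at most $d$ in each variable. On $[0,1]^\nu$, the coordinates of $\xi$ are nonnegative with sum at most $1$. Hence, on $[0,1]^{N_2}$,

$$\|\zeta\|_1\le d,\qquad |W(\cdot,z)|\le\|z\|_\infty^d,\qquad |u_i|\le\Lambda_0:=(d+1)d^d4^s.$$

We round the table after a random shift, a device used by Saks and Zhou [18]. Let $Q=2^{N_2+3}/\epsilon$, and let $\lambda$ be the largest power of two not exceeding $2^{-N_2}/(40(m+1))$. Draw $\theta$ uniformly from $\{0,\lambda,2\lambda,\dots,1-\lambda\}$ and put

$$Y_i(a)=\lfloor Qu_i(a)+\theta\rfloor,\qquad P_i(z)=\sum_{a\in\{0,1\}^{N_2}}W(a,z)Y_i(a),\qquad \hat h_i(x)=\frac{P_i(1,x)}{d!\,Q}.$$

Call $\theta$ *good* if, for all $i$ and all $a\in\{0,1\}^{N_2}$, the number $Qu_i(a)+\theta$ is at distance at least $\lambda$ from $\mathbb Z$.

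**Theorem 2.2.** *Each $P_i$ is a form of degree $d$ with integer coefficients. We have $|\hat h_i-h_i|\le\epsilon/4$ on $B$, and $|\hat h_i|\le2^{N_2}(\Lambda_0+1)$ on $[-1,1]^n$. The shift $\theta$ is good with probability at least $19/20$.*

**Proof.** For Boolean $a$, $W(a,z)$ is zero or a signed monomial of degree $d$. This gives the first claim.

Let $\check p_i$ be the symmetric multilinear form of $p_i$. The polarization identity reads

$$\sum_{t\in\{0,1\}^d}\prod_j(2t_j-1)\;p_i\Big(\sum_jt_j\xi(y^j)\Big)=d!\,\check p_i(\xi(y^1),\dots,\xi(y^d)).$$

Multiply it by $\prod_j\langle\xi(y^j),z\rangle$ and sum over all Boolean $y^j$. Since $\sum_y\langle\xi(y),z\rangle\xi(y)=z$, we obtain $\sum_aW(a,z)u_i(a)=d!\,p_i(z)$.

As $|Y_i-Qu_i|\le1$, it follows that $|\hat h_i(x)-p_i(1,x)|\le2^{N_2}/Q=\epsilon/8$ on $[-1,1]^n$. Together with (2.2), this gives the first estimate. The second follows from $|Y_i|\le Q\Lambda_0+1$.

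Finally, each of the $(m+1)2^{N_2}$ pairs $(i,a)$ excludes at most two of the $1/\lambda$ values of $\theta$. ■

Thresholds will be computed by iterating $\sigma(u)=3u^2-2u^3$, which is increasing on $[0,1]$ and maps it onto itself.

**Lemma 2.3.** *For $0<\eta<1/2$ there is an $O(\log(1/\eta))$-fold iterate $\sigma_\eta$ of $\sigma$ with $\sigma_\eta\le\eta$ on $[0,\frac12-\eta]$ and $\sigma_\eta\ge1-\eta$ on $[\frac12+\eta,1]$.*

**Proof.** We have $\sigma(\frac12+v)=\frac12+v(\frac32-2v^2)$. So the distance from $\frac12$ grows by a factor of at least $11/8$ as long as it is at most $\frac14$. For $u\le\frac14$ we have $\sigma(u)\le\frac34u$. Use also $\sigma(1-u)=1-\sigma(u)$. ■

Let $J$ be the least integer with $2^sn\,2^{1-J}\le\epsilon/8$, and put $N_1=nJ$. The affine map

$$x_j(a)=-1+2^{1-J}\sum_{l=0}^{J-1}2^la_{jl}\qquad(1\le j\le n)$$

sends $[0,1]^{N_1}$ into $[-1,1]^n$. It sends $\{0,1\}^{N_1}$ bijectively onto the grid $X=(2^{1-J}\mathbb Z\cap[-1,1))^n$. Put

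$$F_i=\hat h_i+\epsilon/2\quad(0\le i\le m),\qquad F_{m+1}(x)=\|x\|^2-1-4^{-J}.$$

On $[-1,1]^n$ these functions are bounded in absolute value by $\Lambda_1=2^{N_2}(\Lambda_0+1)+n+2$. Our auxiliary function is

$$\Psi(x)=\prod_{i=0}^{m+1}\sigma_\eta\Big(\frac12-\frac{F_i(x)}{2\Lambda_1}\Big),\qquad \eta=\min\Big\{\frac{4^{-J}}{2\Lambda_1},\frac{2^{-N_1}}{4m+8}\Big\}.$$

Like the last term of the filled function in [1], it singles out the points that are both feasible and better than $x^*$. The next theorem is a discrete criterion of the integral type [19].

**Theorem 2.4.** *(a) If $x\in X$ and $\Psi(x)>\eta$, then $x\in B$ and $H(x)<0$. Hence $\sum_{x\in X}\Psi(x)\le1/8$ whenever $H\ge0$ on $B$.*

*(b) If $\min_BH\le-\epsilon$, then $\sum_{x\in X}\Psi(x)\ge3/4$.*

**Proof.** All factors of $\Psi$ lie in $[0,1]$, and $4^{-J}\le\epsilon/8$.

(a) By Lemma 2.3, $F_i(x)<4^{-J}$ for all $i$. Since $\|x\|^2\in4^{1-J}\mathbb Z$, the inequality for $i=m+1$ gives $x\in B$. The other inequalities give $h_i(x)<\epsilon/8-\epsilon/2+\epsilon/4<0$. The bound on the sum follows from $2^{N_1}\eta\le1/8$.

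(b) Move each coordinate of a minimizer of $H$ toward zero until it reaches the grid. Since $H$ is $2^s$-Lipschitz, we obtain $x\in X\cap B$ with $H(x)\le-7\epsilon/8$. Then $F_i(x)\le-4^{-J}$ for all $i$. Hence $\Psi(x)\ge(1-\eta)^{m+2}\ge3/4$. ■

We also need to compute the rounding by additions and multiplications. Let $L$ be the least integer with $2^{L-1}\ge Q\Lambda_0+1$, and let $0<\eta'\le\lambda2^{-L-1}$. For $|u|\le\Lambda_0$ define

$$y_0=2^{-L}(Qu+\theta)+\tfrac12,\qquad \beta_j=\sigma_{\eta'}(y_j),\qquad y_{j+1}=2y_j-\beta_j,$$

$$\tilde Y(u)=\sum_{j=0}^{L-1}2^{L-1-j}\beta_j-2^{L-1}.$$

**Theorem 2.5.** *If $Qu+\theta$ is at distance at least $\lambda$ from $\mathbb Z$, then $y_0,\dots,y_{L-1}\in[0,1]$ and $|\tilde Y(u)-\lfloor Qu+\theta\rfloor|\le2^L\eta'$.*

**Proof.** We have $y_0\in[0,1)$. Let $y_j^\circ$ be the fractional part of $2^jy_0$ and let $\beta_j^\circ=\lfloor2y_j^\circ\rfloor$. Then $y_{j+1}^\circ=2y_j^\circ-\beta_j^\circ$. Since $2^Ly_0$ is at distance at least $\lambda$ from $\mathbb Z$, each $y_j^\circ$ with $j<L$ is at distance at least $\lambda2^{j-L}$ from $0$, $\frac12$ and $1$.

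Suppose that $|y_j-y_j^\circ|\le(2^j-1)\eta'$, which holds for $j=0$. This error is at most $\lambda2^{j-L-1}$. So $y_j$ lies in $[0,1]$, on the same side of $\frac12$ as $y_j^\circ$, and at distance at least $\eta'$ from $\frac12$. Therefore $|\beta_j-\beta_j^\circ|\le\eta'$, and the hypothesis follows for $j+1$.

Finally, $\sum_j2^{L-1-j}\beta_j^\circ=\lfloor2^Ly_0\rfloor=\lfloor Qu+\theta\rfloor+2^{L-1}$. ■

For a polynomial $E$, let $\|E\|_1$ be the sum of the absolute values of its coefficients. Let $\Gamma_G=\{1/G,2/G,\dots,1\}$.

**Lemma 2.6.** *If $E$ is a real polynomial of degree at most $D$, then $|E(t)|<(4G)^{-D}\|E\|_1$ holds for at most $D$ points $t\in\Gamma_G$.*

**Proof.** Suppose that it holds at $t_0<\dots<t_D$. The $j$-th Lagrange polynomial for these nodes has norm at most $(2G)^D/(j!(D-j)!)$. These bounds sum to at most $(4G)^D$. Interpolation then gives $\|E\|_1<\|E\|_1$. ■

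## 3. Stopping algorithm and its cost

### 3.1. Algorithm

Whenever a check fails, the judge rejects. All numbers stated by the solver must have a prescribed length, polynomial in $n,m,s$. The *honest* solver states true values, rounded to that length.

We first describe a subroutine. A *program* of length $T$ has inputs $v_1,\dots,v_{T_0}$. Each later $v_j$, $j\le T$, is a rational constant or the sum or product of two earlier values.

Let $U:\mathbb R^N\to\mathbb R^{T_0}$ be a polynomial map of degree at most $d$ in each variable. The judge knows the program but not $U$. Assume that, for an integer $\Lambda\ge1$,

$$\|U\|_\infty\le\Lambda\ \text{ on }[0,1]^N,\qquad |v_j(U(a))|\le\Lambda\ \text{ for all }j\text{ and }a\in\{0,1\}^N.\tag{3.1}$$

The subroutine turns a statement about $\Sigma=\sum_av_T(U(a))$ into a statement about one value of $U$. Here and below, sums over $a$ range over $\{0,1\}^N$.

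Put $V_j(r)=\sum_a\mathrm{eq}(r,a)\,(v_1,\dots,v_j)(U(a))$. This map is multilinear and is bounded by $\Lambda$ on $[0,1]^N$. Let $\Phi_j:\mathbb R^{j-1}\to\mathbb R^j$ append the result of the $j$-th instruction. Then

$$\begin{aligned}\Sigma&=\sum_a(V_T(a))_T,\\ V_j(r)&=\sum_a\mathrm{eq}(r,a)\Phi_j(V_{j-1}(a))\qquad(j=T,\dots,T_0+1),\\ V_{T_0}(r)&=\sum_a\mathrm{eq}(r,a)U(a).\end{aligned}\tag{3.2}$$

For $r\in[0,1]^N$, each right side has the form $\sum_a\Theta(a)$ with $\Theta=\pi\cdot\Phi(V)$. The judge knows $\pi$ and $\Phi$, and $0\le\pi\le1$ on the cube. The degree of $\Theta$ in each variable is at most $D=d+2$. Let $G$ be the least power of two with $G\ge20(T+1)ND$, and put

$$\Delta=\tfrac14\big((4\Lambda+4)\,4^N(4G)^{DN}\big)^{-(T+1)}.$$

**Inner Step**

$1^0$ The solver states a value $c$ for $\Sigma$. Perform $2^0$ and $3^0$ for each identity in (3.2), in the order given.

$2^0$ For $l=1,\dots,N$, let
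$$q_l(t)=\sum_{a_{l+1},\dots,a_N\in\{0,1\}}\Theta(r_1',\dots,r_{l-1}',t,a_{l+1},\dots,a_N).$$
The solver states a vector polynomial $\hat q_l$ of degree at most $D$ for $q_l$. Check that $\|\hat q_l(0)+\hat q_l(1)-c\|_\infty\le\Delta/2$. Draw $r_l'$ uniformly from $\Gamma_G$, announce it, and set $c:=\hat q_l(r_l')$.

$3^0$ The solver states a value $c'$ for $V(r')$. Check that $\|c'\|_\infty\le\Lambda+1$ and $\|\pi(r')\Phi(c')-c\|_\infty\le\Delta/2$. Set $r:=r'$ and $c:=c'$.

The Inner Step ends with a point $r\in\Gamma_G^N$ and a stated value $c$ for $U(r)$.

**Lemma 3.1.** *Assume (3.1). A solver whose stated numbers are correct to within $\Delta/(4D+4\Lambda+6)$ passes all checks. If the first stated value differs from $\Sigma$ by at least $1/4$, then, with probability at least $19/20$, either the judge rejects or the final value satisfies $\|c-U(r)\|_\infty\ge\Delta$.*

**Proof.** Each $\Phi$ is $(2\Lambda+2)$-Lipschitz on the cube of radius $\Lambda+1$ in the maximum norm. If all stated numbers have error at most $\delta\le1$, then the discrepancy is at most $(2D+3)\delta$ in $2^0$ and at most $(D+2\Lambda+3)\delta$ in $3^0$. This proves the first claim.

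Now suppose that the current $c$ has error at least $\delta\ge\Delta$. Before round $l$ of $2^0$, its true value is $q_l(0)+q_l(1)$. If the check passes, some coordinate $E$ of $\hat q_l-q_l$ has $|E(0)+E(1)|\ge\delta/2$. Hence $\|E\|_1\ge\delta/4$. By Lemma 2.6, the new $c$ has error at least $\delta/(4(4G)^D)$, except with probability $D/G$.

Before $3^0$, the true value is $\pi(r')\Phi(V(r'))$. If the checks pass, then $c'$ has error at least $\delta/(4\Lambda+4)$.

There are at most $T+1$ identities. By the choice of $\Delta$, the error never falls below $\Delta$, except with probability $(T+1)ND/G\le1/20$. ■

We can now state the test.

**Initialization Step**

1. Take an $\epsilon$-formula of size $s$ and compute the parameters of Section 2.
2. Draw $\theta$ and announce it.

**Main Step**

1. Run the Inner Step with $N=N_1$, $\Lambda=\Lambda_1$, $U(a)=(F_0,\dots,F_{m+1})(x(a))$ and the program that computes $\Psi$ from the $F_i$. Check that the first stated value is at most $1/2$. Denote the parameters of this run by $G_1,\Delta_1$ and its output by $r$ and $(c_0,\dots,c_{m+1})$. Put
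$$\bar x=x(r),\qquad Z=2^JG_1,\qquad z=Z\cdot(1,\bar x)\in\mathbb Z^{n+1}.$$

2. The solver states integers $A_i$ for $P_i(z)$. Check that $|F_{m+1}(\bar x)-c_{m+1}|<\Delta_1$ and
$$\Big|\frac{A_i}{d!\,QZ^d}+\frac\epsilon2-c_i\Big|<\Delta_1\qquad(0\le i\le m).$$

3. Put $\eta'=\lambda2^{-L-N_2-3}Z^{-d}$. For each $i$, run the Inner Step with $N=N_2$, $\Lambda=2^{L+2}Z^d$, $U(a)=(W(a,z),u_i(a))$ and the program $(W,u)\mapsto W\cdot\tilde Y(u)$. The $m+1$ runs proceed simultaneously and share their random numbers. Check that the first stated value of run $i$ is within $1/2$ of $A_i$. Denote the common parameters by $G_2,\Delta_2$ and the outputs by $r'$ and $(\hat W_i,\hat u_i)$. Check that $|\hat W_i-W(r',z)|<\Delta_2$ for all $i$.

4. Write $\zeta(r')=(\zeta_0,d\,w)$, so that $0\le\zeta_0\le d$ and $w\in B$. The solver states values $\hat\alpha_{ik}$ for $\alpha_{ik}=h_i^{[k]}(w)$, $0\le k\le d$. Check that
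$$\Big|\sum_k\omega_k\zeta_0^{d-k}d^k\hat\alpha_{ik}-\hat u_i\Big|\le\Delta_2/2\qquad(0\le i\le m).$$

5. Let $G_3$ be the least power of two with $G_3\ge20d$. Put
$$\Delta_3=\frac{\Delta_2}{2^{s+1}d^d},\qquad \Delta_4=\frac{\Delta_3}{(4G_3)^d},\qquad \tau=2^{-s-3}\Delta_4.$$
Draw $t$ uniformly from $\Gamma_{G_3}$. Evaluate the data at $\tau tw$, with error at most $\Delta_4\tau^d/8$. Accept if, for every $i$, the returned value is within $\Delta_4\tau^d/2$ of $\sum_k\hat\alpha_{ik}(\tau t)^k$. Otherwise reject.

The mechanism is as follows. Step 1 forces a solver who hides a better point to lie about a single value of some $\hat h_i$. This lie may be exponentially small in $n$. But the value is a known multiple of the integer $P_i(z)$, so Step 2 enlarges the lie to at least one unit. Step 3 sums over only $N_2=O(d\log n)$ Boolean variables, and so loses few bits. Steps 4 and 5 compare what remains with the black box.

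### 3.2. Correctness and cost

**Theorem 3.2.** *Given an $\epsilon$-formula of size $s$, the algorithm is an $\epsilon$-test. It runs in time $\mathrm{poly}(n,m,s)$ and makes one evaluation, with $\mathrm{poly}(s,\log(n+m))$ bits. The evaluation point depends only on the parameters and the judge's random numbers.*

**Proof.** Suppose that $\theta$ is good. Condition (3.1) holds in Step 1, because every argument of $\sigma$ lies in $[0,1]$. It holds in Step 3 by Theorem 2.5 and $\|z\|_\infty=Z$.

The true sum in run $i$ of Step 3 is $\Sigma_i=\sum_aW(a,z)\tilde Y(u_i(a))$. Theorem 2.5 gives

$$|\Sigma_i-P_i(z)|\le2^{N_2}Z^d2^L\eta'\le1/8.\tag{3.3}$$

By the definition of $u_i$ and by Taylor's theorem,

$$u_i(r')=\sum_k\omega_k\zeta_0^{d-k}d^k\alpha_{ik},\qquad \Big|h_i(\tau tw)-\sum_k\alpha_{ik}(\tau t)^k\Big|\le2^s\tau^{d+1}=\frac{\Delta_4\tau^d}8.\tag{3.4}$$

*Property (T1).* Let $H\ge0$ on $B$, and let the solver be honest, with sufficiently many digits. It passes Step 1 by Theorem 2.4(a) and Lemma 3.1. It passes Step 2 with $A_i=P_i(z)$. It passes Step 3 by (3.3) and Lemma 3.1, and Steps 4 and 5 by (3.4). So the judge accepts whenever $\theta$ is good, which has probability at least $19/20$.

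*Property (T2).* Let $\min_BH\le-\epsilon$. We follow a run with good $\theta$ in which the checks of Steps 1–4 pass.

By Theorem 2.4(b), the first value in Step 1 has error at least $1/4$. Outside an event of probability $1/20$, some $c_i$ therefore has error at least $\Delta_1$. The checks in Step 2 then imply that $A_i\ne P_i(z)$ for some $i\le m$.

Fix the first such $i$. It is determined before the random numbers of Step 3 are drawn. Both $A_i$ and $P_i(z)$ are integers. By (3.3), the first value of run $i$ thus has error at least $1-\frac12-\frac18>\frac14$. Outside a further event of probability $1/20$, Lemma 3.1 and the check on $\hat W_i$ give $|\hat u_i-u_i(r')|\ge\Delta_2$.

The coefficients $\omega_k\zeta_0^{d-k}d^k$ are at most $2^sd^d$ in absolute value. So Step 4 and (3.4) give $\sum_k|\hat\alpha_{ik}-\alpha_{ik}|\ge\Delta_3$. The polynomial

$$E(t)=\sum_k(\hat\alpha_{ik}-\alpha_{ik})\tau^kt^k$$

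therefore has $\|E\|_1\ge\Delta_3\tau^d$. By Lemma 2.6, $|E(t)|\ge\Delta_4\tau^d$ except with probability $1/20$. In that case the discrepancy in Step 5 is at least $\frac34\Delta_4\tau^d$, and the judge rejects.

Including the event that $\theta$ is not good, the acceptance probability is at most $4/20$.

*Cost.* The numbers $2^{N_2}$, $\Lambda_0$, $Q$, $\lambda$, $2^J$, $\Lambda_1$ and $2^L$ are moderate. The program in Step 1 has length $O((m+2)\log(1/\eta))=\mathrm{poly}(n,m,s)$. Hence $G_1$ and $\log(1/\Delta_1)$ are $\mathrm{poly}(n,m,s)$.

It follows that $Z^d$ and $\eta'$ are moderate. They depend on $G_1$ but not on $\Delta_1$. The program in Step 3 has length $O(L\log(1/\eta'))=\mathrm{poly}(\bar s)$. So $\Delta_2$, $\Delta_4$ and $\tau^d$ are moderate, which bounds the number of bits of the evaluation.

All tolerances are at least $2^{-\mathrm{poly}(n,m,s)}$. All true values are at most $2^{\mathrm{poly}(n,m,s)}$ in absolute value. For the coefficients of $q_l$, this follows from Lemma 2.6 and the bound $|q_l|\le2^{N+1}\Lambda^2$ on $[0,1]$. Thus messages of polynomial length suffice, and the judge performs polynomially many rational operations on numbers of polynomial length.

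Finally, $\tau$ is a parameter, and $w$ and $t$ depend only on the random numbers. ■

Theorems 2.1 and 3.2 prove Theorem 1.1(i) and the first half of (iv).

**Remark 1 (exact stopping).** Assume, as in [1], that (P) has a global minimizer and finitely many local minimum values. Assume also that strictly feasible points are dense in the feasible set. Choose a strictly feasible $\tilde x$ with $f(\tilde x)<f_2$, where $f_2$ is the second smallest local minimum value, if there is one. Suppose that the ball contains $\tilde x$ and that $\epsilon$ is at most the normalized values of $f_2-f(\tilde x)$ and of all $-g_i(\tilde x)$. Then the test accepts global minimizers and rejects all other local minimizers, with the stated probabilities.

**Remark 2 (no constraint qualification).** Apply the test to $h_0+\epsilon'-\epsilon$ and $h_i-\epsilon$, with $M_0$ enlarged accordingly. It then rejects whenever any feasible point of the ball has $h_0\le-\epsilon'$. By compactness, it accepts a global minimizer once $\epsilon$ is small enough.

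**Remark 3 (large balls).** The test problems in [1] are sums of polynomials and trigonometric terms. For $R\ge1$ they satisfy $M_k=\varrho^k$ with $\varrho=O(R)$, after normalization. Here $\omega_k=1$ and $d=O(\varrho+\log(1/\epsilon))$ give an $\epsilon$-formula. So the cost is also polynomial in $R$.

**Remark 4 (the solver).** The honest solver needs only the Taylor coefficients at $0$ of order at most $d$. It can approximate them to any accuracy by interpolating at $\binom{n+d}{d}$ points near $0$, as is usual for such classes [8, 9]. It then sums over the grid, which takes exponential time. If the sum exceeds $1/8$, Theorem 2.4(a) supplies a better feasible point from which to restart local minimization.

### 3.3. Lower bounds

Throughout this subsection $m=0$. If $v$ is uniform on $\{\pm n^{-1/2}\}^n$ and $x\in B$, Hoeffding's inequality gives

$$\Pr\{|\langle v,x\rangle|>\alpha\}\le2e^{-n\alpha^2/2}.\tag{3.5}$$

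The first bound uses the standard argument of hiding a better point in a random direction.

**Theorem 3.3.** *(a) If $M$ is not quasi-analytic, there are $\epsilon,c>0$ such that every $\epsilon$-test needs at least $e^{cn}/4$ evaluations, even if they are exact.*

*(b) If $e_d>\epsilon$ and an $\epsilon$-test makes at most $K\ge1$ evaluations with $b$ bits, then*
$$2^{-b}<\frac{M_{d+1}}{(d+1)!}\Big(\frac{2\ln(8K)}n\Big)^{(d+1)/2}.$$

**Proof.** Suppose that $\varphi\in\mathcal C_1(M)$ has $\varphi(1)\le-\epsilon$ and $|\varphi(t)|\le2^{-b}$ for $|t|\le\alpha$. We allow $b=\infty$. The function $h_v(x)=\varphi(\langle v,x\rangle)$ belongs to $\mathcal C_n(M)$, and $h_v(v)\le-\epsilon$.

Take a solver that satisfies (T1) for $h_0=0$ with exact answers. Run the same solver for $h_v$, and answer $0$ to every evaluation with $|\langle v,x\rangle|\le\alpha$. The two runs agree unless an evaluation point of the first run violates this inequality. The first run is independent of $v$. So (3.5) and (T2) give $1/4\ge3/4-2Ke^{-n\alpha^2/2}$, that is,

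$$K\ge\tfrac14e^{n\alpha^2/2}.\tag{3.6}$$

(a) Take a nonzero $\varphi_0\in\mathcal C_1(M)$ that is flat at $0$. After reflections, $\varphi_0(t_0)=-\epsilon<0$ for some $t_0\in(0,1)$. Put $\alpha=1-t_0$. Let $\varphi(t)=\varphi_0(t-\alpha)$ for $t\ge\alpha$ and $\varphi(t)=0$ otherwise. Now apply (3.6).

(b) Let $-\varphi$ be extremal for $e_d$. Then $|\varphi(t)|\le M_{d+1}|t|^{d+1}/(d+1)!$. If the claimed inequality failed, (3.6) would apply with $\alpha^2=2\ln(8K)/n$ and give $K\ge2K$. ■

Part (a) completes the proof of Theorem 1.1(iv).

For (iii), note that $-\ln\tanh(\varrho/2)\le3e^{-\varrho}$. By Theorem 2.1(c), $e_d>\epsilon$ whenever $d+1<\frac13e^\varrho\ln(1/\epsilon)$. The right side exceeds $2$, so we can choose $d+1$ to be at least half of it. Part (b) with $K=1$ gives $2^{-b}<(5\varrho^2/n)^{(d+1)/2}$, and (iii) follows.

For unassisted tests, exact values of an analytic function could reveal a hidden direction. We therefore mask it by small random terms and use an information bound from adaptive sensing [20].

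**Theorem 3.4.** *Let $1\le l\le n$ and $e_{2l-1}\ge4\epsilon$. Put*

$$I=\lfloor(n/l)^{l/4}\rfloor,\qquad \kappa=\max_{0\le k\le2l}\frac{M_{2l}}{(2l-k)!\,M_k},\qquad K_0=\frac{I\epsilon^2}{128\kappa^2M_0^2\ln(40I)}.$$

*Every unassisted $2\epsilon$-test needs at least $K_0$ exact evaluations. Every algorithm that minimizes $h_0$ over $B$ to within $\epsilon$ with probability $3/4$ needs at least $K_0-1$.*

**Proof.** Let $-\varphi$ be extremal for $e_{2l-1}$, and let $\chi(t)=M_{2l}t^{2l}/(2l)!$. Then $\varphi(1)\le-4\epsilon$, $|\varphi|\le\chi$ and $M_0\ge4\epsilon$. For $\phi\in\{\varphi,\chi\}$ and all $k$, Taylor's theorem gives

$$|\phi^{(k)}(t)|\le\kappa M_k|t|^{\max(2l-k,0)}.$$

Put $\mu=(l/n)^{1/4}$. We have $I^2e^{-n\mu^2/2}\le1$, because $\ln y\le\sqrt y$. By (3.5) and a union bound, there are unit vectors $v_1,\dots,v_I$ with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$.

The Gram matrix of the tensors $v_j^{\otimes l}$ has norm at most $1+I\mu^l\le2$. Hence $\sum_j\langle v_j,x\rangle^{2l}\le2$ on $B$. For $x,u\in B$ it follows that

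$$\sum_j|\phi^{(k)}(\langle v_j,x\rangle)|\,|\langle v_j,u\rangle|^k\le\kappa M_k\sum_j\big(\langle v_j,x\rangle^{2l}+\langle v_j,u\rangle^{2l}\big)\le4\kappa M_k.\tag{3.7}$$

Put $\gamma=\epsilon/(8\kappa M_0)$. For $\theta\in\mathbb R^I$ define

$$h_\theta(x)=\sum_j(\theta_j\varphi+\gamma\chi)(\langle v_j,x\rangle).$$

Suppose that $\|\theta\|_\infty\le\gamma$. Then $h_\theta(0)=0$ and $0\le h_\theta\le\epsilon$, and (3.7) gives $h_\theta\in\mathcal C_n(M/4)$. Increasing one coordinate $\theta_j$ by $3/4$ produces a member of $\mathcal C_n(M)$ whose value at $v_j$ is at most $-2\epsilon$.

Let $\theta$ have independent $N(0,\varsigma^2)$ coordinates, with $\varsigma^2=\gamma^2/(2\ln(40I))$. Then $\|\theta\|_\infty\le\gamma$ with probability at least $19/20$. Consider a test with $K\le I$ evaluations; otherwise there is nothing to prove. Let $\mathbb P_0$ be the law of its run for $h_\theta$, and $\mathbb P_j$ the law when $\theta_j$ is increased by $3/4$. The test accepts with probability at least $7/10$ under $\mathbb P_0$ and at most $3/10$ under each $\mathbb P_j$.

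Each evaluation reveals one linear functional of the coefficient vector. By Gram–Schmidt we may assume that the adaptively chosen functionals $\ell_1,\dots,\ell_K$ are orthonormal. Given the past, the $k$-th answer is Gaussian with variance $\varsigma^2$. Its mean is $0$ under $\mathbb P_0$ and $\frac34(\ell_k)_j$ under $\mathbb P_j$. The chain rule for relative entropy gives

$$\frac1I\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{9K}{32\varsigma^2I}.$$

Pinsker's inequality bounds each term from below by $2(2/5)^2$. Hence $K\ge\varsigma^2I=K_0$.

A minimization algorithm becomes a $2\epsilon$-test if we evaluate its output and accept exactly when the value is nonnegative. This proves the last claim. ■

To deduce Theorem 1.1(ii), note that the analytic class has $M_0=1$, $\kappa\le(2\varrho)^{2l}$ and $e_{2l-1}\ge5^{-l}$. Choose $c\in(0,1/3]$ with $c^{-1/4}\ge50(2\varrho)^4$. Apply Theorem 3.4 with $l=\lfloor cn\rfloor$ and accuracy $5^{-l}/4$, which exceeds $2^{-n}$ for large $n$. We obtain $K_0=\Omega(2^l/n)=2^{\Omega(n)}$. This completes the proof of Theorem 1.1.

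## 4. Conclusions

For analytic data with known derivative bounds, global optimality within a given ball can be checked, up to a tolerance, in polynomial time from one evaluation near the current point and a dialogue with an untrusted solver. Among the classes $\mathcal C_n(M)$, such a test exists for every fixed tolerance exactly when $M$ is quasi-analytic. By Theorem 1.1(iii), its precision must grow with $\log n$, with $\log(1/\epsilon)$, and exponentially with the analytic parameter $\varrho$.

The test does not shorten the solver's search. It removes the need to trust or repeat that search. The results are theoretical, and we have not optimized the exponents or run numerical experiments.

Two questions remain. The first is whether $O(\log n\log(1/\epsilon))$ bits suffice for fixed $\varrho$ and $m$. The second is whether the honest solver's work can be made comparable to that of a successful branch-and-bound run.
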